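# The Universal Learning Rule Learns Every Posterior at a Distribution-Free Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper analyzes the learning rule of the generalized soft perceptron with many filters per class, where the network is a universal approximator and the cost is not convex. We extend the notion of well-formed cost to these networks and prove that gradient descent from a random initialization approaches the Bayes risk for every data distribution on the unit sphere. As the width grows, the excess risk at training time $T$ is at most of order $(\log T)/T$. This bound is independent of the dimension and of the smoothness of the posterior probabilities, and it is optimal up to the logarithm. Only the required width depends on the distribution. No noise is added, the weights are not assumed to converge, and the network is not linearized. The result covers arbitrarily small relaxations of the softmax. For the stochastic rule, we also prove bounds of order $T^{-1/2}$ for sigmoids of unknown shape and for the exact softmax with one class wider than the others.**

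***Index Terms*—Generalized soft perceptron (GSP), global convergence, posterior probability estimation, universal consistency, well-formed cost function.**

## I. Introduction

A classifier can be trusted to estimate posterior probabilities if the posteriors minimize its cost, the network can approximate them, and the learning rule finds them. The first two requirements are well understood. The third is the difficult one, because networks that are rich enough usually have nonconvex costs.

For a single sigmoidal unit with output $y$ and label $d$, the rule

$$w(m+1)=w(m)+\rho\,(d-y)\,x \tag{1}$$

has two classical properties. First, its cost is *well-formed*, so gradient descent separates every linearly separable training set [16]. Second, it is *universal*: its cost is minimized by the posterior probability, whatever the shape of the sigmoid [7].

Mora-Jiménez and Cid-Sueiro [12] studied the extension of (1) to the generalized soft perceptron (GSP), which has several linear filters per class. They characterized universality, but they proved well-formedness only for one filter per class, where the decision boundaries are linear. They left open the case of networks with arbitrary approximation capability.

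Later work on wide networks does not settle this case. Ji, Li, and Telgarsky [10] proved consistency for arbitrary distributions by keeping a ReLU network close to its linearization, with a training time that depends on the complexity of the posterior. The GSP has instead the mean-field scaling, in which the hidden units move substantially. The general results in that scaling either add noise and regularization [4], [11], or assume that the dynamics converges and then show that the limit is optimal [5], [14], [17]. Results without these assumptions cover, for instance, linearly independent inputs [3], Coulomb interactions [2], [6], and ReLU networks started near a smooth target [6]. There is also an obstruction to good rates. For Lipschitz hidden units and the square error, some Lipschitz targets in dimension $D$ cannot be learned at any rate $T^{-\beta}$ with $\beta>4/(D-2)$ [18].

This paper shows that the exponential filters of the GSP escape these restrictions. We define well-formed costs for wide GSPs and prove that, with $L$ classes and $n$ filters per class, the excess risk satisfies

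$$\limsup_{n\to\infty}\mathcal E_n(T)\le\frac{\mathcal E_0+L\epsilon^{-2}\log(1+T)}{T}.$$

Here $\mathcal E_0$ is the initial excess risk and $\epsilon$ is a constant of the cost. With Laplace initial weights, this holds for *every* data distribution. With Gaussian initial weights, it holds for finite training sets and for inputs with a density on any smooth submanifold, with arbitrary posteriors. To our knowledge, no such distribution-free rate was known for gradient training of a universal approximator. The rate refers to training time, and we give no bound on the width at which it takes effect.

The reason is that an exponential filter that is pushed persistently reaches infinity in finite time. A volume identity shows that the filters doing so would dissipate more cost than is available. Obtaining a contradiction from escaping units is an idea of Chizat and Bach [5], developed further in [14], where the units move in a field that converges in time. Here the field is only measurable in time. Laplacian identities have also been exploited, for other potentials, in [2], [6], and [13].

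Section II states the problem, and Section III recalls three facts from analysis. Section IV bounds the push that a wide network can sustain. Section V defines well-formed costs and proves the main theorem, and Section VI treats the stochastic rule. Section VII gives conclusions and the cases that remain open.

## II. Problem Statement

### A. Generalized Soft Perceptron

The input $x$ has an arbitrary distribution $P$ on the unit sphere $\mathbb S\subset\mathbb R^D$. Inputs in $\mathbb R^{D-1}$ can be placed on $\mathbb S$ by inverse stereographic projection, which does not change the posteriors. The label $d$ is one of the unit vectors $e_1,\dots,e_L$, and $p(x)=\mathbb E\{d\mid x\}$ is the vector of posterior probabilities.

Write $x_e=(x,1)$, so that $\|x_e\|^2=2$. A filter is a vector $w=(u,b)\in\mathbb R^D\times\mathbb R$, where $b$ is the bias. Class $i$ has filters $w_{i1},\dots,w_{in_i}$, and $W$ collects the filters of all classes. Put

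$$Z_i=\frac1{n_i}\sum_{j=1}^{n_i}\exp(w_{ij}^Tx_e),\qquad y_{ij}=y_i\,\frac{\exp(w_{ij}^Tx_e)}{n_iZ_i} \tag{2}$$

where the class outputs $y_i$ are functions of $Z=(Z_1,\dots,Z_L)$. The factor $1/n_i$ amounts to a shift of the initial biases. Unless stated otherwise, $n_i=n$ for all $i$.

### B. Activation Functions

Let $S=\sum_iZ_i$. We consider three activations, each with a potential $f$. The *softmax* is

$$y_i=Z_i/S,\qquad f=\log S. \tag{3}$$

The *relaxed softmax*, with $0<\epsilon\le1$, is

$$y_i=Z_i/S^{1-\epsilon},\qquad f=S^\epsilon/\epsilon. \tag{4}$$

It makes the same decisions as (3), and its posterior estimate is $\hat p=Z/S$. The *sigmoidal* activation is

$$y_i=g_i(\log Z_i),\qquad f=\sum_i\int_{-\infty}^{\log Z_i}g_i(s)\,ds. \tag{5}$$

Here $g_i:\mathbb R\to(0,1)$ is any increasing $C^1$ bijection with $g_i'\le1$ such that $g_i$ is integrable at $-\infty$ and $1-g_i$ is integrable at $+\infty$. Unlike the activations in [12], (4) and (5) do not force the outputs to add up to one during training.

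In all three cases the cost

$$C(Z,d)=f-\sum_id_i\log Z_i \tag{6}$$

is bounded below, and $-\partial C/\partial Z_i=(d_i-y_i)/Z_i$.

### C. Initialization

*Definition 1) Regular Distribution:* $P$ is regular if $P$-almost every point has a neighborhood in which $P$ has a density with respect to the volume measure of a $C^2$ submanifold of $\mathbb S$.

Dimension zero is allowed, so distributions with finite support are regular.

For each class, draw an infinite sequence of independent filters from a density $q$, and start the network with the first $n_i$ of them. We always assume two properties.

*Property I1:*

$$\int e^{3\|w\|}q(w)\,dw<\infty. \tag{7}$$

*Property I2:* For some $A>0$,

$$q(w)\ge A^{-1}\exp(-A\|w\|^\nu) \tag{8}$$

where either $\nu=1$, or $\nu=2$ and $P$ is regular.

Independent Laplace entries of scale $\beta<1/3$ satisfy both properties for every $P$. Independent Gaussian entries of any variance $v>0$ satisfy them for regular $P$.

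With probability one, the initial filters of each class are distinct, their empirical distribution converges weakly to $q$, and the averages of $e^{3\|w_{ij}(0)\|}$ stay bounded. We fix such a realization from now on. By uniform integrability and equicontinuity, the initial values of $Z_i$ converge uniformly on $\mathbb S$ to

$$\zeta(x)=\int\exp(w^Tx_e)\,q(w)\,dw. \tag{9}$$

In the centered examples above, $1\le\zeta\le(1-\beta^2)^{-2}$ and $\zeta=e^v$, respectively, in every dimension.

### D. Learning

The stochastic gradient rule for (6) is the universal rule of [12],

$$w_{ij}(m+1)=w_{ij}(m)+\rho\,\frac{y_{ij}}{y_i}\,(d_i-y_i)\,x_e. \tag{10}$$

For a general cost $C(Z,d)$, write $C(Z,p)=\sum_ip_iC(Z,e_i)$ and $C^*(p)=\inf_ZC(Z,p)$. The excess over the Bayes risk is

$$\mathcal E(W)=\int\big[C(Z(x),p(x))-C^*(p(x))\big]\,dP(x). \tag{11}$$

Its initial value tends to a limit $\mathcal E_0$ as $n\to\infty$. This limit is at most $\max_{x,d}C(\zeta(x)\mathbf 1,d)-\inf C$, whatever the data distribution.

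We call

$$a_i(x)=-\frac{\partial C}{\partial Z_i}(Z(x),p(x)) \tag{12}$$

the *push* on class $i$ at $x$. It determines the gradient through

$$-n_i\nabla_{w_{ij}}\mathcal E=\int a_i(x)\exp(w_{ij}^Tx_e)\,x_e\,dP(x). \tag{13}$$

As usual in the mean-field scaling, $k$ steps of size $\rho$ correspond to the training time $T=\rho k/n$. With a differential step size, the rule becomes

$$\dot W=-n\nabla\mathcal E(W) \tag{14}$$

and we write $\mathcal E_n(t)=\mathcal E(W(t))$.

## III. Fundamentals: A Review of Three Facts From Analysis

Let $B(x_0,r)$ denote a closed ball.

1) *Lebesgue–Besicovitch theorem* [9, Secs. 1.6 and 1.7]. Let $a$ be $P$-integrable. For $P$-almost every $x_0$, the average of $|a-a(x_0)|$ over $B(x_0,r)$ with respect to $P$ tends to zero as $r\to0$. Also, $r^D/P(B(x_0,r))$ has a finite limit.

2) *Maximal inequality* [15, Ch. 3]. Let $\varphi\ge0$ be integrable on $[0,T]$. The set of $t_0$ with $\sup_{t<t_0}(t_0-t)^{-1}\int_t^{t_0}\varphi>\beta$ has measure at most $3\beta^{-1}\int_0^T\varphi$.

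3) *Liouville's formula.* Let $V_t(w)$ be measurable in $t$ and smooth in $w$. Suppose that $V_t$ and its derivatives in $w$ are bounded on bounded sets, uniformly in $t$. Then the flow map of $\dot w=V_t(w)$ is a diffeomorphism from its open domain onto its image, with Jacobian $\exp\int_0^t\operatorname{div}V_s(w(s))\,ds$.

## IV. Conditions on the Accumulated Push

All filters of a class move in the same vector field. In this section we ignore how that field is produced. Given a Borel function $a:[0,T]\times\mathbb S\to[-M,M]$, let

$$V_t(w)=\int a_t(x)\exp(w^Tx_e)\,x_e\,dP(x). \tag{15}$$

Since $\|x_e\|^2=2$ and the last entry of $x_e$ is one, every solution of $\dot w=V_t(w)$ satisfies

$$\operatorname{div}V_t(w)=2\dot b. \tag{16}$$

Thus the change of volume along a trajectory depends only on the change of its bias.

*Theorem 1:* Let $J(w_0)$ be the integral of $\|\dot w\|^2$ along the solution starting at $w_0$, over its maximal interval of existence in $[0,T]$. If $\int J(w_0)q(w_0)\,dw_0<\infty$, then

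$$\int_0^Ta_t(x)\,dt\le0\quad\text{for }P\text{-almost every }x. \tag{17}$$

*Proof:* See the Appendix. ■

The next theorem transfers this conclusion to finite networks. It does not require a mean-field equation to be well posed.

*Theorem 2:* For each $n$ in an infinite set, let $a^n:[0,T]\times\mathbb S\to[-M,M]$ be Borel, and let $V^n$ be the corresponding field (15). Let $w_1^n,\dots,w_n^n$ be bounded measurable paths starting at the first $n$ initial filters of a class. Assume that

$$\max_j\sup_{t\le T}\Big\|w_j^n(t)-w_j^n(0)-\int_0^tV_s^n(w_j^n(s))\,ds\Big\|\to0 \tag{18}$$

and

$$\sup_n\frac1n\sum_{j=1}^n\int_0^T\|V_t^n(w_j^n(t))\|^2\,dt<\infty. \tag{19}$$

Then every bounded Borel function $\gamma\ge0$ on $\mathbb S$ satisfies

$$\limsup_{n\to\infty}\int_0^T\!\!\int\gamma\,a_t^n\,dP\,dt\le0. \tag{20}$$

*Proof:* See the Appendix. ■

No norm of $\gamma$ appears in (20). This is why the bounds below do not depend on the complexity of the posterior.

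We also need to test the push against $Z$ itself. By (13), $\int a_iZ_i\,dP=-\sum_j\partial\mathcal E/\partial b_{ij}$. Hence, for any set $\mathcal I$ of classes of width $n$,

$$\Big|\sum_{i\in\mathcal I}\int a_iZ_i\,dP\Big|\le\sqrt{Ln}\,\|\nabla\mathcal E\|. \tag{21}$$

## V. Well-Formed Cost Functions

In [12] and [16], a well-formed cost keeps pushing toward a separating weight vector. For a wide GSP, we ask that it keep pushing toward a nonnegative target for $Z$. The target need not be realizable by the network.

*Definition 2) Well-Formed Cost Function:* A cost $C(Z,d)$, twice continuously differentiable in $Z\in(0,\infty)^L$, is well-formed with constant $\epsilon>0$ if it satisfies three conditions.

1) $\nabla_ZC$ is bounded on $[c,\infty)^L$ for every $c>0$.

2) For every $\delta>0$, there is a bounded Borel map $\gamma$ from probability vectors to $[0,\infty)^L$ such that, for all $Z$ and $p$,

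$$-\nabla_ZC(Z,p)^T(\gamma(p)-Z)\ge\epsilon\,[C(Z,p)-C^*(p)]-\delta. \tag{22}$$

3) $\inf C>-\infty$.

*Theorem 3:* Let $C$ be well-formed with constant $\epsilon$, and assume I1 and I2. For every posterior $p$ and every $T>0$, the gradient flow (14) satisfies

$$\limsup_{n\to\infty}\mathcal E_n(T)\le\frac{\mathcal E_0+L\epsilon^{-2}\log(1+T)}{T}. \tag{23}$$

*Proof:* Along the flow,

$$-\dot{\mathcal E}_n=n\|\nabla\mathcal E\|^2=\frac1n\sum_{i,j}\|\dot w_{ij}\|^2. \tag{24}$$

Therefore $\|W(t)-W(0)\|^2\le nt\,\mathcal E_n(0)$, and the flow exists for all time. The mean $\bar w_i$ of the filters of class $i$ moves by at most $\sqrt{t\,\mathcal E_n(0)}$. By Jensen's inequality, $Z_i\ge\exp(-\sqrt2\|\bar w_i\|)$. Condition 1 then bounds the pushes on $[0,T]\times\mathbb S$, uniformly in $n$.

Theorem 2 now applies to each class. Indeed, the expression in (18) vanishes by (13), and (19) follows from (24).

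Integrating (22) over $x$ and using (21) and (24), we get

$$\epsilon\,\mathcal E_n(t)\le\delta+\sum_i\int\gamma_i(p)\,a_i\,dP+\sqrt{-L\dot{\mathcal E}_n(t)}. \tag{25}$$

Put $I_n=\int_0^T\mathcal E_n\,dt$. Integration by parts gives $\int_0^T(1+t)(-\dot{\mathcal E}_n)\,dt\le\mathcal E_n(0)+I_n$. By the Cauchy–Schwarz inequality,

$$\int_0^T\sqrt{-\dot{\mathcal E}_n}\,dt\le\sqrt{(\mathcal E_n(0)+I_n)\log(1+T)}.$$

Integrate (25) over $[0,T]$, apply (20), and let $\delta\to0$. The finite number $I=\limsup_nI_n$ then satisfies

$$I^2\le G\,(\mathcal E_0+I),\qquad G=L\epsilon^{-2}\log(1+T).$$

This implies $I\le\mathcal E_0+G$. Finally, $T\mathcal E_n(T)\le I_n$, because $\mathcal E_n$ is nonincreasing. ■

Two examples show the scope of the theorem.

- *The relaxed softmax is well-formed with constant $\epsilon$.* Conditions 1 and 3 are immediate. For the cost (6) with (4),

$$\begin{aligned}C(Z,p)-C^*(p)&=\frac{S^\epsilon-1}{\epsilon}+\sum_ip_i\log\frac{p_i}{Z_i}\\&=\mathrm{KL}(p\,\|\,\hat p)+\Big[\frac{S^\epsilon-1}{\epsilon}-\log S\Big]\end{aligned} \tag{26}$$

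  where KL is the Kullback–Leibler divergence. The bracket is a nonnegative penalty on the normalizer, similar to the one used in [8]. Take $\gamma(p)=p$ and put $X=\sum_ip_i^2/Z_i$. The left side of (22) equals $X-1-S^{\epsilon-1}+S^\epsilon$. Cauchy–Schwarz gives $X\ge1/S$, so

$$S^{\epsilon-1}\le X^{1-\epsilon}\le(1-\epsilon)X+\epsilon.$$

  The left side of (22) is therefore at least $S^\epsilon-1+\epsilon(X-1)$. Since $X-1\ge\sum_ip_i\log(p_i/Z_i)$, (22) holds with $\delta=0$.

- *The ordinary two-layer classifier with exponential hidden units is well-formed with constant one.* Here the output weights are fixed and the $Z_i$ are the logits, so $C=\log\sum_ie^{Z_i}-d^TZ$. This cost is nonnegative and convex in $Z$, and its gradient is bounded. For $\gamma_i=\log(1+Lp_i/\delta)$, the softmax of $\gamma$ has entries at least $p_i/(1+\delta)$. Hence $C(\gamma,p)\le C^*(p)+\delta$, and convexity gives (22).

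The rate in (23) can be improved by at most the logarithm. Take (4) with $\epsilon=1$ and a single input with $p_1=0$. Then $a_1=-1$, and each $o=w_{1j}^Tx_e$ satisfies $e^{o(T)}=(e^{-o(0)}+2T)^{-1}$. By (26), $\mathcal E_n(T)\ge Z_1(T)$, and $\lim_nZ_1(T)\sim1/(2T)$ as $T\to\infty$.

*Corollary 1:* Consider the relaxed softmax with any $\epsilon\in(0,1]$.

1) Let the data distribution be uniform on $K\ge2$ distinct inputs with arbitrary labels. There is a time $T=O(K\log K)$, independent of the positions and labels of the inputs, such that for all sufficiently large $n$ the flow makes no training errors from time $T$ on.

2) There are step sizes $\rho_n$, independent of the data distribution, such that after $n^2/\rho_n$ steps of (10) on independent samples, $\int\mathrm{KL}(p\,\|\,\hat p)\,dP\to0$ in probability. Thus, with Laplace initialization, the rule is universally consistent.

*Proof:* By (26), a misclassified sample contributes at least $(\log2)/K$ to $\mathcal E$. The first claim follows from (23) and the monotonicity of $\mathcal E_n$.

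For the second claim, monotonicity and (23) give $\mathcal E_n(n)\to0$. For large $n$ we have $\|W(0)\|\le n$ and $\mathcal E_n(0)\le n$. Up to time $n$, the flow therefore stays in the ball of radius $n+n^{3/2}$. On a ball of radius larger by one, the single-sample gradients are bounded and Lipschitz, with constants independent of the distribution. Apply Doob's and Gronwall's inequalities to the iterates stopped on leaving this ball. They show that, for fixed $n$, the iterates converge in probability to the flow as $\rho\to0$, uniformly over distributions and such initial points. Choose $\rho_n$ to be the reciprocal of an integer, so small that the final excess risk is at most $\mathcal E_n(n)+1/n$ with probability at least $1-1/n$. The claim follows from (26). ■

## VI. Universality of the Stochastic Rule

For the bounded activations (3) and (5), we can analyze (10) directly, with explicit step sizes. In the sigmoidal case the rule uses only the observed outputs, so the shapes $g_i$ need not be known.

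*Theorem 4:* Assume I1 and I2, and fix $T>0$. Run (10) on $k$ independent samples with $\rho=nT/k$, where $k/n^2\to\infty$. Consider either of the following networks.

1) The activation is sigmoidal and all classes have $n$ filters. Put $\kappa=1/2$.

2) The activation is the softmax, $n_1=\dots=n_{L-1}=n$, and $n_L=n^2$. Put $\kappa=1/2$ if $L=2$, and $\kappa(x)=p_L(x)/8$ otherwise.

Let $y^{(m)}$ be the output after $m$ steps. Then

$$\limsup_{n\to\infty}\frac1k\sum_{m=0}^{k-1}\mathbb E\int\kappa\,\|y^{(m)}-p\|^2\,dP\le\sqrt{\frac{L\mathcal E_0}{T}} \tag{27}$$

where the expectation is over the samples. In the second case, $\mathcal E_0\le\log L$.

*Proof:* Put $s_i=\log Z_i$. As a function of the filters of class $i$, $s_i$ has a gradient of squared norm at most $2$ and a Hessian of norm at most $2$. Also, $|\partial C/\partial s_i|\le1$, and the Hessian of $C$ in $s$ has norm at most one. Hence $\|\nabla_WC\|^2\le2L$, and $\nabla_WC$ is Lipschitz with constant $4$. Summing Taylor's inequality over the steps gives

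$$\rho\sum_{m<k}\mathbb E\|\nabla\mathcal E(W(m))\|^2\le\mathcal E(W(0))+4L\rho^2k=\mathcal E_0+o(1). \tag{28}$$

Each step moves $\bar w_i$ by at most $\sqrt2\rho/n$. By Jensen's inequality, all $Z_i$ stay above a positive constant. The pushes $a_i=(p_i-y_i)/Z_i$ are therefore bounded by a deterministic constant $M$.

Let $\mathcal I$ be the set of classes of width $n$. Interpolate the iterates by paths that are constant on time intervals of length $T/k$. For $i\in\mathcal I$, the error in (18) is a martingale term plus at most $\sqrt2\rho$. By Doob's inequality, the maximal squared norm of the martingale, for all filters together, has expectation at most $8L\rho^2k\to0$. The average in (19) has bounded expectation by (28).

Let $\gamma_i\ge0$ be bounded and Borel, and put $Y_n=k^{-1}\sum_m\int\gamma_ia_i\,dP$. We claim that $\Pr\{Y_n>\delta\}\to0$ for every $\delta>0$. Otherwise, by Markov's inequality, we could choose one sample sequence for each of infinitely many $n$ such that $Y_n>\delta$ while (18) and (19) hold. This contradicts Theorem 2. Since $Y_n$ is uniformly bounded, $\limsup\mathbb EY_n\le0$. Combining this with (21), (28), and Cauchy–Schwarz, we obtain

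$$\limsup_{n\to\infty}\frac1k\sum_{m<k}\mathbb E\int\sum_{i\in\mathcal I}(p_i-y_i)\Big(\frac{\gamma_i}{Z_i}-1\Big)dP\le\sqrt{\frac{L\mathcal E_0}{T}}. \tag{29}$$

It remains to choose the $\gamma_i$. Fix $0<\delta<1$. In both cases we use a vector $p'$ with $0\le p_i-p_i'\le\delta$ for $i\in\mathcal I$. Since $\gamma_i/Z_i-1\ge-1$, replacing $p_i$ by $p_i'$ increases the integrand in (29) by at most $L\delta$.

In the sigmoidal case, take $p_i'=\min(p_i,1-\delta)$ and $\gamma_i=\exp(g_i^{-1}(p_i'))$, with $\gamma_i=0$ when $p_i'=0$. The factors $p_i'-y_i$ and $\gamma_i/Z_i-1$ have the same sign. Moreover, $g_i'\le1$ and $|e^v-1|\ge\frac12\min(1,|v|)$. Their product is therefore at least $\frac12(p_i'-y_i)^2$. Letting $\delta\to0$ proves (27).

In the softmax case, we first show that class $L$ barely moves. By I1,

$$\max_{j\le n^2}\exp(\sqrt2\|w_{Lj}(0)\|)=O(n^{2\sqrt2/3})=o(n).$$

A step moves $w_{Lj}$ by at most $\sqrt2\rho\exp(\sqrt2\|w_{Lj}\|)/(n^2Z_L)$, and $k\rho=nT$. By induction, the total displacement is $o(1)$, uniformly in $j$. Thus $Z_L\to\zeta$ uniformly over inputs, steps, and sample sequences.

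Take $p'=(1-\delta)p+\delta e_L$ and $\gamma_i=\zeta p_i'/p_L'$. Up to a uniform $o(1)$, the integrand with $p'$ in place of $p$ is

$$\sum_{i=1}^L(p_i'-y_i)\Big(\frac{p_i'y_L}{p_L'y_i}-1\Big)=\frac{y_L}{p_L'}\sum_{i=1}^L\frac{(p_i'-y_i)^2}{y_i} \tag{30}$$

where the added term $i=L$ on the left is zero. There are three cases.

- If $L=2$, the term $i=L$ on the right is already at least $\frac12\|p'-y\|^2$.
- If $y_L\ge p_L'/2$, the right side is at least $\frac12\|p'-y\|^2$.
- If $y_L<p_L'/2$, the term $i=L$ is at least $p_L'/4\ge p_L\|p'-y\|^2/8$.

Letting $\delta\to0$ proves (27). The initial outputs tend to $1/L$, so $\mathcal E_0\le\log L$. ■

By convexity, (27) also holds for the average of the outputs $y^{(m)}$. The exact softmax thus learns every two-class posterior, and every multiclass posterior with $p_L>0$ almost everywhere. Any other problem reduces to this one. If each label is replaced by $e_L$ with a known probability $\beta\in(0,1)$, the new posterior has last entry at least $\beta$ and determines the original one by an affine map.

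## VII. Conclusion

The notion of well-formed cost extends to GSP networks with arbitrary approximation capability. For sufficiently wide, randomly initialized networks, it guarantees zero training errors and convergence to the true posteriors, at a rate in training time that is the same for all distributions. The rule also learns when the sigmoids have unknown shapes, which supports the suggestion in [12] concerning analog implementations.

Three questions are not settled here. The proofs use the tails of the initialization and give no explicit width. Gaussian initialization is covered only for regular input distributions. Finally, the exact softmax with equal widths is not covered, because our argument does not prevent all $Z_i$ from growing together and making the pushes vanish.

## Appendix

### A. Proof of Theorem 1

For $w=(u,b)$, put

$$H(u)=\int e^{u^Tx}dP,\qquad\langle\varphi\rangle_u=\frac1{H(u)}\int\varphi(x)\,e^{u^Tx}dP,\qquad h=e^bH(u).$$

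The equation $\dot w=V_t(w)$ reads

$$\dot u=h\langle a_tx\rangle_u,\qquad\dot b=h\langle a_t\rangle_u. \tag{31}$$

Suppose that (17) fails. We will find a time at which very distant, fast filters can be traced back to initial points of comparatively high density.

*Step 1) Change of Variables:* Let $N(t)$ be the integral of $\|\dot w(t)\|^2q(w(0))$ over the initial points whose solutions exist on $[0,t]$. By hypothesis, $N$ is integrable, so it is finite almost everywhere. By (16) and Liouville's formula, the flow has Jacobian $e^{2(b(t)-b(0))}$.

Suppose that every point $w$ of a ball $\mathcal B$ is the value at time $t_0$ of a solution defined on $[0,t_0]$. Keeping only the component $\dot b$ and changing variables, we get

$$N(t_0)\ge\int_{\mathcal B}H(u)^2\,\langle a_{t_0}\rangle_u^2\;q(w(0))\,e^{2b(0)}\,dw. \tag{32}$$

*Step 2) Choice of an Input:* By the Lebesgue–Besicovitch theorem and Fubini's theorem, there is a point $x_0$ with the following properties. We write $\alpha(t)=a_t(x_0)$ and $\mu(r)=P(B(x_0,r))$.

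- $\int_0^T\alpha\,dt=2cT$ for some $c>0$.
- $\mu(r)/r^{D+1}\to\infty$ as $r\to0$.
- For almost every $t$, as $r\to0$,

$$\omega_t(r):=\sup_{0<r'\le r}\frac1{\mu(r')}\int_{B(x_0,r')}|a_t-\alpha(t)|\,dP\to0.$$

If $\nu=2$, we also take $x_0$ to be a Lebesgue point of the density in Definition 1 at which that density is positive. Let $\mathcal T$ be the tangent space of the submanifold at $x_0$, and let $Q$ be the orthogonal projection onto $(\mathcal T+\mathbb Rx_0)^\perp$. Then $\mu(r)$ is comparable to $r^{\dim\mathcal T}$ for $r\le2$. As $r\to0$, the images of $P/\mu(r)$ under $x\mapsto(x-x_0)/r$ converge vaguely to a positive multiple of Lebesgue measure on $\mathcal T$. Since the submanifold is $C^2$, we also have $\|Qx\|=O(\|x-x_0\|^2)$ for $P$-almost every $x$.

*Step 3) Choice of Scales:* Fix $\eta\in(0,1/10)$ with $A(3\eta)^\nu+6\eta\le1/2$. For large $\Lambda$, put $\lambda_*=\eta\Lambda^{1/\nu}$. We claim that there are a constant $A_0$ and a sequence $\Lambda\to\infty$ such that

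$$\mu(\beta r)\le A_0\beta^{D+1}\mu(r)\quad\text{for }\beta\ge1,\ r=\lambda^{-1/2},\ \lambda_*\le\lambda\le2\Lambda. \tag{33}$$

For $\nu=2$, any sequence works. For $\nu=1$, let $r_m$ maximize the upper semicontinuous function $\mu(r)/r^{D+1}$ over $r\ge1/m$. The maxima tend to infinity, so $r_m\to0$. Set $2\Lambda=r_m^{-2}$. The radii in (33) then lie between $r_m$ and $(2/\eta)^{1/2}r_m$, and

$$\mu(\beta r)\le(\beta r/r_m)^{D+1}\mu(r_m)\le(2/\eta)^{(D+1)/2}\beta^{D+1}\mu(r).$$

From now on, $\Lambda$ runs along this sequence. Constants in $O(\cdot)$ are independent of $\Lambda$ and of the trajectory considered.

*Step 4) Estimates of the Averages:* Write $u=\lambda\theta$, with $\|\theta\|=1$ and $\lambda_*\le\lambda\le2\Lambda$. Put $r=\lambda^{-1/2}$ and $s=\|\theta-x_0\|+r$. We have $u^Tx=\lambda-\lambda\|x-\theta\|^2/2$, and $\|x-\theta\|\le s$ on $B(x_0,r)$. Hence

$$\mu(r)e^{\lambda-\lambda s^2/2}\le H(u)\le e^\lambda,\qquad\frac{e^{u^Tx}}{H(u)}\le\frac{e^{-\lambda(\|x-\theta\|^2-s^2)/2}}{\mu(r)}. \tag{34}$$

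Where $\|x-\theta\|\ge2s$, we have $\|x-\theta\|\le2\|x-x_0\|$ and $\|x-\theta\|^2-s^2\ge\|x-x_0\|^2/3$. Summing over shells of width $r$ around $x_0$ and using (33), we see that this region contributes $O(r)$ to $\langle\|x-\theta\|\rangle_u$. Thus

$$\langle\|x-\theta\|\rangle_u\le A_1\big(\|\theta-x_0\|+\lambda^{-1/2}\big) \tag{35}$$

where $A_1$ depends only on $A_0$ and $D$. Define

$$R=\begin{cases}1+2(2/\eta)^{1/2}\eta^{-4MA_1/c},&\nu=1\\[2pt]2+8M\sqrt{3D}/c,&\nu=2\end{cases} \tag{36}$$

and let

$$\Gamma=\{\lambda\theta:\ \lambda_*\le\lambda\le2\Lambda,\ \|\theta\|=1,\ \sqrt\lambda\,\|\theta-x_0\|\le R\}.$$

For $u\in\Gamma$, the density in (34) is at most a constant times $e^{-\lambda\|x-x_0\|^2/4}/\mu(r)$. Also, (33) with $\beta=2/r$ shows that $1/\mu(r)=O(r^{-D-1})$. Summing over shells again, we get, uniformly on $\Gamma$,

$$\log H(u)=\lambda+O(\log\Lambda),\qquad\big\langle\|x-x_0\|^2+\|x-\theta\|^2\big\rangle_u=O(1/\lambda). \tag{37}$$

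In the same way, $\langle|a_t-\alpha(t)|\rangle_u$ is at most a constant times

$$\sum_{\ell\ge1}\ell^{D+1}e^{-(\ell-1)^2/4}\,\omega_t(\ell\lambda_*^{-1/2}).$$

By dominated convergence, the uniformly bounded functions

$$\varphi_\Lambda(t)=\sup_{u\in\Gamma}\big\langle|a_t-\alpha(t)|+\|x-x_0\|\big\rangle_u \tag{38}$$

tend to zero almost everywhere and in $L^1[0,T]$.

For $\nu=2$, we need one more estimate. For large $\Lambda$,

$$u\in\Gamma,\quad\|Qu\|\le\lambda_*^{1/3}\quad\Longrightarrow\quad\langle\|x-\theta\|\rangle_u\le\sqrt{D/\lambda}. \tag{39}$$

Indeed, suppose that there is a sequence of counterexamples with $\Lambda\to\infty$. The vectors $v=(\theta-x_0)/r$ are bounded, and both $v^Tx_0$ and $Qv=Qu/\sqrt\lambda$ tend to zero. Along a subsequence, $v$ therefore converges to a vector in $\mathcal T$. By the vague convergence in Step 2 and the moment bound (37), the law of $(x-\theta)/r$ under $\langle\cdot\rangle_u$ converges to the standard Gaussian on $\mathcal T$, and so does its mean norm. The limit of the mean norm is at most $\sqrt{\dim\mathcal T}<\sqrt D$, a contradiction.

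*Step 5) Choice of a Time:* We use the rising sun argument of F. Riesz. The Lipschitz function $t\mapsto\int_0^t(\alpha-c)$ maps the set where it equals its running maximum onto a set containing $[0,cT]$. The former set thus has positive measure. Each of its points $t_0$ satisfies

$$\int_t^{t_0}\alpha\ge c\,(t_0-t)\quad\text{for all }t\in[0,t_0]. \tag{40}$$

By the maximal inequality, after passing to a subsequence of $\Lambda$, almost every $t_0$ also satisfies

$$\varphi_\Lambda(t_0)\to0,\qquad\sup_{t<t_0}\frac1{t_0-t}\int_t^{t_0}\varphi_\Lambda\to0. \tag{41}$$

Fix a Lebesgue point $t_0>0$ of $\alpha$ that satisfies (40), (41), and $N(t_0)<\infty$. Then $\alpha(t_0)\ge c$.

*Step 6) Backward Trajectories:* Let $\mathcal B$ be the unit ball centered at $(\Lambda x_0,\Lambda-4\lambda_*)$. Solve (31) backward in time from any $w(t_0)\in\mathcal B$. At time $t_0$ we have $|\lambda-\Lambda|\le1$ and $\|\theta-x_0\|\le2/\Lambda$. By (37),

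$$z:=1/h(t_0)=\exp(-2\Lambda+4\lambda_*+O(\log\Lambda))\le1.$$

We compare $\lambda(t)$ with the increasing function

$$\sigma(t)=2\lambda_*+\frac12\log\frac{z+ct_0}{z+c(t_0-t)}.$$

It satisfies $\sigma(0)=2\lambda_*$ and $\sigma(t_0)=\Lambda+O(\log\Lambda)$.

Consider an interval $[t_1,t_0]$ on which the solution exists and

$$|\lambda-\sigma|\le\sigma/2,\qquad\sqrt\lambda\,\|\theta-x_0\|\le R. \tag{42}$$

For large $\Lambda$, both inequalities are strict at $t_0$, and together they imply $u\in\Gamma$. We show that both hold with room to spare throughout the interval.

By (31) and (38),

$$\frac d{dt}\frac1h=-\langle a_t\rangle_u-\langle x\rangle_u^T\langle a_tx\rangle_u=-2\alpha(t)+O(\varphi_\Lambda(t)).$$

For large $\Lambda$, (40) and (41) then give

$$z+c(t_0-t)\le1/h(t)\le z+3M(t_0-t).$$

Consequently,

$$h\le2\dot\sigma/c,\qquad\log h=2\sigma-4\lambda_*+O(1). \tag{43}$$

*The radius.* By (37) and (43), $\lambda+b=2\sigma-4\lambda_*+O(\log\Lambda)$. Moreover,

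$$\frac d{dt}(\lambda-b)=-\frac h2\big\langle a_t\|x-\theta\|^2\big\rangle_u=O(\dot\sigma/\sigma).$$

Integrating from $t_0$ gives $\lambda-b=4\lambda_*+O(\log\Lambda)$. Hence

$$\lambda=\sigma+O(\log\Lambda),\qquad b=\sigma-4\lambda_*+O(\log\Lambda). \tag{44}$$

Since $\sigma\ge2\lambda_*$, we have $|\lambda-\sigma|\le\sigma/4$ for large $\Lambda$.

*The direction.* We have $\dot\theta=(\dot u-\theta\theta^T\dot u)/\lambda$. By (42) and (43),

$$\|\dot\theta\|\le\frac{Mh}{\lambda}\langle\|x-\theta\|\rangle_u\le\frac{4M}{c}\,\frac{\dot\sigma}{\sigma}\,\langle\|x-\theta\|\rangle_u. \tag{45}$$

If $\nu=1$, put $\psi=\|\theta-x_0\|+\lambda_*^{-1/2}$. By (35), $|\dot\psi|\le(4MA_1/c)(\dot\sigma/\sigma)\psi$. Also, $\psi(t_0)\le2\lambda_*^{-1/2}$ and $\sigma(t_0)/\sigma(t)\le1/\eta$. Gronwall's inequality gives

$$\sqrt\lambda\,\|\theta-x_0\|\le\sqrt{2\Lambda}\cdot2\lambda_*^{-1/2}\eta^{-4MA_1/c}=R-1.$$

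If $\nu=2$, Step 2 and (37) give $\|Q\dot u\|\le Mh\langle\|Qx\|\rangle_u=O(\dot\sigma/\sigma)$. Since $\|Qu(t_0)\|\le1$, it follows that $\|Qu\|=O(\log\Lambda)$, so (39) applies. Then (45) gives $\|\dot\theta\|\le(4M/c)\sqrt{2D}\,\sigma^{-3/2}\dot\sigma$, and

$$\|\theta-x_0\|\le2/\Lambda+(8M/c)\sqrt{2D/\sigma}.$$

As $\lambda\le3\sigma/2$, we again obtain $\sqrt\lambda\,\|\theta-x_0\|\le R-1$.

These estimates keep the solution in a compact set and away from equality in (42). By continuity, it extends to all of $[0,t_0]$.

*Step 7) Contradiction:* At $t=0$, (44) gives $\|w(0)\|=2\sqrt2\lambda_*+O(\log\Lambda)\le3\lambda_*$. By I2 and the choice of $\eta$,

$$q(w(0))\,e^{2b(0)}\ge A^{-1}e^{-\Lambda/2}.$$

On $\mathcal B$, (37) gives $H(u)^2=e^{2\Lambda+O(\log\Lambda)}$, and (41) gives $\langle a_{t_0}\rangle_u\ge c/2$. Substituting in (32),

$$N(t_0)\ge\exp\big(3\Lambda/2-O(\log\Lambda)\big)\to\infty.$$

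This contradicts $N(t_0)<\infty$. ■

### B. Proof of Theorem 2

Suppose that the integrals in (20) converge to a positive number along a subsequence. Passing to a further subsequence, we may assume that $a^n$ converges weak-* in $L^\infty(dt\otimes P)$ to a Borel function $a$ with $|a|\le M$. Let $V$ and $J$ be associated with $a$ as in Theorem 1. Since $\int_0^T\!\int\gamma\,a_t\,dP\,dt>0$, it suffices to show that $\int Jq<\infty$.

By Skorokhod's representation theorem [1], there are random indices $j_n$, uniform on $\{1,\dots,n\}$, such that $w_{j_n}^n(0)$ converges almost surely to a vector $w_0$ with density $q$. Fix an outcome for which this convergence holds. Suppose that the solution $w$ of $\dot w=V_t(w)$ from $w_0$ exists on $[0,t']$, and put

$$\tilde w^n(t)=w_{j_n}^n(0)+\int_0^tV_s^n(w_{j_n}^n(s))\,ds.$$

By (18), $\tilde w^n-w_{j_n}^n\to0$ uniformly. Weak-* convergence gives

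$$\int_0^t\big[V_s^n(w(s))-V_s(w(s))\big]\,ds\to0.$$

This convergence is uniform in $t\le t'$, because the integrands are uniformly bounded. On bounded sets, the fields $V^n$ are Lipschitz, uniformly in $n$ and $t$. Apply Gronwall's inequality up to the first time at which $\|\tilde w^n-w\|=1$. It shows that this time does not occur for large $n$, and that $\tilde w^n\to w$ uniformly on $[0,t']$.

The integral of the squared speed is lower semicontinuous under uniform convergence. Letting $t'$ increase through the interval of existence, we get

$$J(w_0)\le\liminf_n\int_0^T\|V_t^n(w_{j_n}^n(t))\|^2\,dt.$$

Fatou's lemma and (19) give $\int Jq<\infty$, which contradicts Theorem 1. ■
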